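# Conformal Selection below the Resolution Limit: Uniform Improvement and Optimal Power

Claude

*Autonomous unpublished manuscript*

## Abstract

With $k$ calibration nulls, $m$ candidates and nominal level $q$, conformal Benjamini–Hochberg (BH) selects either nothing or at least $\ell=m/[q(k+1)]$ candidates. Rare targets are therefore missed even by a perfect score. We show that this limit belongs to BH, and we determine the limit that applies to all procedures. A deterministic rule keeps every BH selection, satisfies the same finite-sample false discovery rate (FDR) bound, and can select as few as about $\ell/e$ candidates. Conversely, we bound the power of every procedure with distribution-free FDR control. For rare, perfectly separated targets of prevalence $\pi$ and small $q$, the optimal power is $\min\{1,eqk\pi\}$. One rank-based extension of BH attains it without knowing $\pi$. When some nulls are indistinguishable from targets, the same extension is asymptotically optimal throughout the range below the BH limit. At $q=10\%$ and $\pi=1\%$, reaching 98% power in a large pool with a perfect score takes at least 898 calibration nulls with BH and at least 356 with any valid procedure. One of our rules needs 368. Finally, unless BH fails narrowly, it can be rerun with more calibration data or another score, any number of times and always at the full level.

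## 1 Introduction

A screening study ranks many compounds by a prediction score and sends a few for verification. Conformal selection makes this choice with FDR control by comparing the scores with those of labeled non-targets, or *nulls*, and applying BH (Benjamini and Hochberg, 1995; Bates et al., 2023; Jin and Candès, 2023). Labels are expensive, so the number of calibration nulls is often the main constraint.

Choi (2026) quantifies this constraint. A nonempty BH selection has at least $L=\lceil m/[q(k+1)]\rceil$ members. Power close to one then requires about $1/(q\pi)$ calibration nulls, where $\pi$ is the target prevalence. That analysis concerns BH. It leaves open *whether FDR control itself requires so many labels, and whether a study that returns nothing can be continued.*

Our answers rest on one observation. BH spends its FDR level only on data for which it succeeds or nearly succeeds. On the remaining data, the whole level can be spent again. Our contributions are as follows.

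**(i) Conformal BH can be uniformly improved below its minimum size.** When BH is empty, we inspect a shorter list of candidates. The combined rule has the same finite-sample FDR bound as BH (Theorem 1). Its simplest version is deterministic and has no tuning parameter (Corollary 1).

**(ii) A power bound holds for every valid procedure.** The bound is finite-sample. It allows randomization, arbitrary use of covariates, and any number of labeled targets (Theorem 2).

**(iii) The improved rule attains this bound.** In a two-component model with rare targets and small $q$, one rule reaches the optimal power at every parameter value below the BH limit (Theorem 3). In this range, neither containing BH nor adapting to the unknown distributions costs any power.

**(iv) A clear failure permits a free retry.** BH can be repeated at level $q$ with larger, overlapping calibration samples or new scores, provided that a narrow failure ends the search (Theorem 4).

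Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4–6 state the results, and the appendices contain the proofs.

## 2 Related Work

### 2.1 Finite calibration in conformal selection

Mary and Roquain (2022) identify the order of the calibration size that BH needs. They also prove that no procedure can uniformly match oracle BH when $k$ is much smaller than $m$. Their results hold up to constants. Choi (2026) and Hennhöfer and Preisach (2026) study the resulting power limits of BH more closely. These results do not determine the best power at a given distribution.

Estimating the null proportion (Bates et al., 2023; Gao and Roquain, 2026) gains little when targets are rare. Deng and Fu (2026) show that independently smoothed p-values retain FDR control and can give occasional small selections. They also find that smoothing does not generally replace calibration data.

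### 2.2 Improving FDR procedures

Conditional calibration (Fithian and Lei, 2022), randomized rounding (Xu and Ramdas, 2023), and e-closure all recover unused FDR level. The anchored conformal BH rule of Ramdas (2026) uses e-closure but is empty whenever its baseline is. For knockoffs, Luo, Fithian and Lei (2025) recover the level left by an empty selection using a Gaussian linear model. Fischer and Sechidis (2025) use it to report discoveries at a larger, data-dependent level. We keep the level fixed and assume no parametric model.

Bai and Jin (2024) choose among scores on a common calibration sample by treating each candidate symmetrically with that sample. With a common sample, Theorem 4 is close to their construction. A growing sample breaks this symmetry, and we replace it by a monotonicity argument. The idea that failed queries are free also appears in the sparse vector technique of differential privacy (Dwork et al., 2009).

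### 2.3 Acceptance sampling and randomness prediction

Our inspection step is a single-sampling plan. Its worst-case error is the average outgoing quality limit of Dodge and Romig (1941), which is the source of the constant $1/e$. Vovk (2025) obtains the same constants for one test point and thresholds fixed in advance. He shows that conformal p-values are inadmissible for i.i.d. data and can be reduced to about $1/[e(k+1)]$.

What we add is that such an inspection can follow BH without sharing the level, that the data may choose the shortlist, and that the result is optimal among all FDR procedures.

## 3 Conformal Selection and Shortlist Rules

### 3.1 Scores, nulls, and BH

Let $S_1,\dots,S_m$ be the test scores and $C_1,\dots,C_k$ the calibration-null scores, with $k\ge1$. Large scores are promising. The score function is fitted on independent data, on which we always condition. Of the $m$ candidates, $m_0$ are nulls and $m_1$ are targets. If $R$ candidates are selected and $V$ of them are null, then
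$$
\mathrm{FDR}=\mathbb E\frac{V}{1\vee R},\qquad \mathrm{Power}=\mathbb E\frac{R-V}{1\vee m_1}.
$$

**Assumption 1 (Common null distribution).** Given the membership labels, the calibration scores and null test scores are i.i.d. and independent of the target scores. All scores are almost surely distinct.

The target scores are otherwise arbitrary. Ties can be removed with independent uniform marks, since our rules use only the ordering. Doing so can only enlarge the BH selection relative to conservative ties.

Write $S_{(1)}>\dots>S_{(m)}$ and $C_{(1)}>\dots>C_{(k)}$, with $S_{(m+1)}=C_{(k+1)}=-\infty$. For $q\in(0,1)$, set
$$
\ell=\frac{m}{q(k+1)},\qquad L=\lceil\ell\rceil,\qquad M_i=\#\{j:S_j>C_{(i)}\}\quad(1\le i\le k+1).
$$
Thus $M_i$ counts the conformal p-values that are at most $i/(k+1)$. BH selects the top $M_i$ candidates for the largest $i\le k$ with $M_i\ge i\ell$. If there is no such $i$, it selects nothing. Given the labels, its FDR is at most $qm_0/m$.

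### 3.2 The level that BH leaves unused

Fix a null candidate $j$. Pool $S_j$ with the calibration scores and sort them as $Y_1>\dots>Y_{k+1}$, with $Y_{k+2}=-\infty$. Define
$$
\widetilde M_i=1+\#\{j'\ne j:S_{j'}>Y_{i+1}\},\qquad
A_j=\{\widetilde M_i\ge i\ell\text{ for some }i\le k\}. \tag{1}
$$
On $A_j$, BH would select $j$ if $j$ held the largest pooled score.

**Lemma 1 (Level spent by BH).** *Under Assumption 1, every null $j$ satisfies*
$$
\mathbb E\frac{\mathbb I\{\text{BH selects }j\}}{1\vee R}\le\frac qm\,\mathbb P(A_j).
$$

This is the usual leave-one-out bound with the factor $\mathbb P(A_j)$ retained. Each of our rules spends the remainder $(q/m)\mathbb P(A_j^c)$.

Conditional calibration on the pooled scores cannot do this efficiently. Given those scores and the other test scores, the observed assignment has probability $1/(k+1)$. A conditional bound of $q/m$ therefore allows a set of size $R$ to be selected with probability at most $R/\ell$. For a deterministic rule, this forces $R\ge L$ again. We will also average over the largest pooled scores, which is where independence is used.

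### 3.3 Inspecting a shortlist

For $1\le s\le m$ and $z\ge0$, let
$$
N_s=\#\{i:C_i>S_{(s+1)}\},\qquad \varphi_z(i)=\min\{1,(z-i)_+\}.
$$
To *inspect the top $s$ with tolerance $z$* means to select the top $s$ candidates with probability $\varphi_z(N_s)$, and otherwise to select nothing. For integer $z$, this is the deterministic rule $N_s<z$. When $s=0$, nothing is selected.

For $n\ge1$ and $0\le z\le n+1$, the cost of tolerance $z$ is
$$
G_n(z)=(n+1)\max_{0\le x\le1}x\,\mathbb E\varphi_z(\mathrm{Bin}(n,x)). \tag{2}
$$
This function increases continuously and strictly from $0$ to $n+1$. We write $z_n$ for its inverse. For $z\le1$,
$$
G_n(z)=z\kappa_n,\qquad \kappa_n=\Big(\frac n{n+1}\Big)^n.
$$
The constants $\kappa_n$ decrease from $\kappa_1=1/2$ to $1/e$.

## 4 Uniform Improvement of Conformal BH

### 4.1 A shortlist chosen from the data

> **Algorithm 1 (BH with inspection).** Fix a depth $h\in\{1,\dots,k\}$. Fix functions $s(n,\bar s)\in\{0,\dots,\bar s\}$ and $z(n,\bar s)$ with $G_n(z(n,\bar s))\le s(n,\bar s)/\ell$.
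>
> 1. Run BH at level $q$. If its selection is nonempty, return it.
> 2. Otherwise, let $n=\#\{i\le h:M_i<L\}$ and $\bar s=\min\{M_{n+1},L-1\}$. Inspect the top $s(n,\bar s)$ with tolerance $z(n,\bar s)$.

In Step 2, $n\ge1$ because $M_1<\ell$.

**Theorem 1 (Inspection after an empty selection is free).** *Under Assumption 1, for every $k$, $m$, $q$ and every configuration of labels, Algorithm 1 contains the BH selection and satisfies*
$$
\mathrm{FDR}\le q\,m_0/m.
$$

The emptiness of BH and the pair $(n,\bar s)$ do not depend on the exact locations of the highest calibration scores. These scores can therefore serve as a fresh inspection sample. Appendix A gives the proof.

**Corollary 1 (A deterministic improvement).** *When BH is empty, let $n=\#\{i\le k:M_i<L\}$ and $s=\lceil\kappa_n\ell\rceil$, and select the top $s$ candidates if $M_1>s$. Under Assumption 1, this extension of BH has $\mathrm{FDR}\le qm_0/m$. It is nonempty whenever $\lceil\ell/2\rceil+1$ candidates outscore all calibration nulls. If $4\le L\le m$, it has strictly greater power than BH for some distributions.*

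For example, take $m=2000$, $k=199$ and $q=0.10$, so that BH needs 100 selections. Suppose that BH is empty and six calibration nulls outscore the 100th candidate. Then the rule selects the top 40 if the top 41 outscore every calibration null.

The theorem is conditional on the labels, so the level may be any function of them. It thus applies to all four rules compared by Choi (2026): null-reference, clipped, pooled and pilot-only calibration. Their improved versions keep the FDR bounds derived there for independent samples with matching nulls.

### 4.2 A shortlist fixed in advance

A fixed shortlist can use $\kappa_k$ in place of $\kappa_n$ if BH fails by a margin. We say that BH *fails clearly* if
$$
M_{i+1}+1<i\ell\qquad\text{for all }i=1,\dots,k. \tag{3}
$$
In words, no BH inequality would hold even if we ignored the highest calibration null and counted one extra candidate. An empty selection that violates (3) is a *narrow failure*.

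**Proposition 1 (Inspection after a clear failure).** *Fix $s\in\{1,\dots,m\}$ and $z$ with $G_k(z)\le s/\ell$. If BH fails clearly, inspect the top $s$ with tolerance $z$. Otherwise, return the BH selection. Under Assumption 1, this rule contains BH and has $\mathrm{FDR}\le qm_0/m$.*

In particular, $z=1$ and $s=\lceil\kappa_k\ell\rceil\approx\ell/e$ give a deterministic rule whenever $s\le m$.

## 5 Optimal Power under Finite Calibration

### 5.1 A limit for every valid procedure

Let the candidates be i.i.d., each null with probability $r=1-\pi$. Null covariates have law $P_0$ and target covariates have law $P_1$. A *procedure* is any possibly randomized function of the test covariates, $k$ independent draws from $P_0$, and any fixed number of independent draws from $P_1$. It is *valid* if its FDR is at most $q$ for all $P_0$, $P_1$ and $r\in(0,1]$. A valid procedure may be designed for one particular distribution.

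Fix $r\in(0,1)$ and write
$$
P_0=aP_1+(1-a)Q,\qquad d=\pi+ra, \tag{4}
$$
where $Q$ is a probability law and $0\le a<1$. Here $a$ is a fraction of nulls that look like targets, and $d$ is the total fraction of target-like candidates. Every pair $(P_0,P_1)$ has this form with $a=0$. We consider $a\le qd$, which says that the target-like group has null fraction at most $qr$.

**Theorem 2 (Power bound for all procedures).** *Let $z=z_k(q(k+1)d)$. If $a\le qd$ and $\lceil z\rceil\le(k+1)d$, then for every $m$, every valid procedure satisfies*
$$
\mathrm{Power}\le\mathbb P(R>0)\le\frac{\mathbb E\varphi_z(\mathrm{Bin}(k,a))}{1-d}. \tag{5}
$$
*In particular, for all $P_0$ and $P_1$, if $(k+1)\pi\ge1$ then*
$$
\mathrm{Power}\le\frac{q(k+1)\pi}{r\kappa_k}\le\frac{e\,q(k+1)\pi}{r}. \tag{6}
$$

The proof raises $a$ and lowers the prevalence so that the test covariates keep the same law. Only the calibration nulls can reveal this change, and the Neyman–Pearson lemma limits how well they do so. Appendix B gives the details.

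### 5.2 Attaining the limit

Call the model (4) *separated* if the score ranks every draw from $P_1$ above every draw from $Q$. The score is perfect when $a=0$. When $a>0$, some nulls are mixed among the targets.

We run Algorithm 1 with
$$
h=\min\{k,\lceil q^{-1/3}\rceil\},\qquad s=\big(\bar s-\lceil q^{1/3}\ell\rceil\big)_+,\qquad z=z_n(s/\ell). \tag{7}
$$
These choices involve no unknown quantity. Let $z_\infty$ be the inverse of $G_\infty(z)=\max_{y\ge0}y\,\mathbb E\varphi_z(\mathrm{Poi}(y))$, and define
$$
\Psi(c,\mu)=\mathbb E\varphi_{z_\infty(c)}(\mathrm{Poi}(\mu)).
$$
In particular, $\Psi(c,0)=\min\{1,ec\}$.

**Theorem 3 (Optimal power below the BH limit).** *Consider separated models with $a\le qd$ such that*
$$
q\to0,\quad d\to0,\quad md\to\infty,\quad q(k+1)d\to c\in(0,\infty),\quad ka\to\mu .
$$

*(a) Every sequence of valid procedures has $\limsup\mathrm{Power}\le\Psi(c,\mu)$.*

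*(b) If $c<1$, the power of BH tends to zero.*

*(c) If $c<1$ or $\mu=0$, the power of Algorithm 1 with (7) tends to $\Psi(c,\mu)$.*

The parameter $c$ is the limiting ratio of the number of targets to the minimum BH size. For $\mu=0$ and $1/e<c<1$, BH has limiting power zero, while a rule that contains it has limiting power one. Rounding $z$ down gives the same limit there without randomization. The gain persists for imperfect scores. Since $G_\infty(2)\approx0.84$, for instance, $\Psi(0.84,0.5)\approx0.91$.

The two bounds can also be close at a conventional level.

**Example 1 (One percent prevalence).** Let $q=0.10$ and $\pi=0.01$, with a perfect score and $m\to\infty$. The table gives the calibration sizes for 98% power.

| Procedure | Calibration nulls |
|---|---|
| Conformal BH | at least 898 are necessary |
| Any valid procedure | at least 356 are necessary |
| Proposition 1 with $s=\lceil\kappa_k\ell\rceil$, $z=1$ | 368 are sufficient |

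At $k=368$, BH has power below 0.2%, and its deterministic extension has power above 98.5%. Appendix C derives these numbers.

## 6 Retrying with More Calibration Data

When $c<1/e$, no procedure has power near one, and more labels are needed. Under prevalence shift, the required number is not known in advance. The unused level also lets us collect labels in stages.

Fix a finite or infinite sequence of *attempts*. Attempt $t$ uses a fixed score $g_t$ and a fixed index set $I_t$ of $k_t\ge1$ calibration nulls. The sets may overlap in any way. The *retry rule* runs BH at level $q$ in each attempt and moves on only after a clear failure. At the first attempt that does not fail clearly, it returns that attempt's BH selection, which may be empty. If all attempts fail clearly, it selects nothing.

**Theorem 4 (Retries at the full level).** *Suppose that, given the labels and target covariates, the covariates of all calibration nulls and test nulls are exchangeable. Suppose also that each attempt has almost surely distinct scores. Then the retry rule contains the BH selection of the first attempt and satisfies $\mathrm{FDR}\le qm_0/m$.*

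The stop at a narrow failure cannot simply be omitted. Let all candidates be null, let $L\le m$, and let the scores $g_t$ be i.i.d. continuous coordinates of the covariates, with a common calibration set. Attempts then succeed independently with the same positive probability. Retrying until success gives FDR one.

**Corollary 2 (Unknown prevalence).** *Use one perfect score in all attempts, with i.i.d. sampling, $q\to0$ and $m\pi\to\infty$. Suppose that $q(k_t+1)\pi\to c_t$, where $0<c_t<1$ for $t<t_*$ and $1<c_{t_*}<\infty$. With probability tending to one, the retry rule stops at attempt $t_*$ and selects every target.*

The rule thus stops at the first planned size at which BH has power, as if the prevalence were known. Dividing $q$ equally among the attempts would multiply the required size by their number.

## 7 Discussion and Conclusion

The minimum selection size of conformal BH is not required by FDR control. An empty selection usually leaves the whole level available. We can spend it on a shorter list, which gives optimal power below the BH limit, or on another attempt.

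The FDR guarantees and the power bound are finite-sample. The matching result in Theorem 3 is asymptotic and concerns separated two-component models. We have not shown that a rule containing BH attains the bound when $c\ge1$ and $\mu>0$, and we have not determined the optimum for smoothly overlapping scores. Theorem 1 uses independence, so it does not cover scores fitted to the calibration and test data. Smaller selections can also be more sensitive to null-score mismatch (Choi, 2026, Theorem 1). The rules are therefore best suited to a small, representative calibration sample.

## References

Bai, T. and Jin, Y. (2024). Optimized conformal selection: Powerful selective inference after conformity score optimization. arXiv:2411.17983.

Bates, S., Candès, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal p-values. *Annals of Statistics* 51.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. *Journal of the Royal Statistical Society B* 57.

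Choi, S. (2026). Conformal selection under prevalence shift: FDR bounds and finite calibration. arXiv:2606.22336.

Deng, M. and Fu, Y. (2026). Smoothed conformal testing with small calibration sets. arXiv:2611.27315.

Dodge, H. F. and Romig, H. G. (1941). Single sampling and double sampling inspection tables. *Bell System Technical Journal* 20.

Dwork, C., Naor, M., Reingold, O., Rothblum, G. and Vadhan, S. (2009). On the complexity of differentially private data release. *STOC*.

Fischer, L. and Sechidis, K. (2025). Choosing the nominal level post-hoc with knockoffs using e-values. arXiv:2511.11166.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Annals of Statistics* 50.

Gao, Z. and Roquain, E. (2026). On min-Storey estimators for multiple testing and conformal novelty detection. arXiv:2603.17984.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56.

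Hennhöfer, O. and Preisach, C. (2026). Beyond validity: Statistical power limits in the joint discovery process of conformal anomaly detection. arXiv:2603.23205.

Jin, Y. and Candès, E. (2023). Selection by prediction with conformal p-values. *Journal of Machine Learning Research* 24.

Luo, Y., Fithian, W. and Lei, L. (2025). Improving knockoffs with conditional calibration. *Annals of Statistics*.

Mary, D. and Roquain, E. (2022). Semi-supervised multiple testing. *Electronic Journal of Statistics* 16.

Ramdas, A. (2026). Anchored multiple testing: A transparent use of e-closure to improve FDR procedures. arXiv:2610.11279.

Vovk, V. (2025). Inductive randomness predictors: Beyond conformal. arXiv:2503.02803.

Xu, Z. and Ramdas, A. (2023). More powerful multiple testing under dependence via randomization. arXiv:2305.11126.

## A Proofs for the Uniform Improvement

Fix the labels and a null candidate $j$. Its *contribution* is $\mathbb I\{j\text{ selected}\}/(1\vee R)$. Condition on the other test scores $T_1>\dots>T_{m-1}$, and put $T_0=\infty$ and $T_i=-\infty$ for $i\ge m$. Define $J$ by $S_j=Y_J$. Then $J$ is uniform on $\{1,\dots,k+1\}$ and independent of $(Y_i)$. If $i\ge J$, then $C_{(i)}=Y_{i+1}<S_j$. Hence
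$$
M_i=\widetilde M_i\qquad\text{for all }i\ge J. \tag{8}
$$

### A.1 Proof of Lemma 1

On $A_j$, let $i_*$ be the largest $i\le k$ with $\widetilde M_i\ge i\ell$. Suppose that BH selects $j$, and let $i$ be the largest index with $M_i\ge i\ell$. Then $S_j>C_{(i)}$, so $J\le i$. By (8), $A_j$ holds, $i=i_*$, and $R\ge i_*\ell$. Therefore
$$
\frac{\mathbb I\{\text{BH selects }j\}}{1\vee R}\le\frac{\mathbb I\{A_j,\ J\le i_*\}}{i_*\ell}. \tag{9}
$$
Averaging over $J$ gives $\mathbb I\{A_j\}/[(k+1)\ell]=(q/m)\mathbb I\{A_j\}$. ∎

### A.2 Proof of Theorem 1

Containment holds by construction. By Lemma 1, it suffices to bound the expected contribution of $j$ in Step 2 by $(q/m)\mathbb P(A_j^c)$.

Let $\tilde n=\#\{i\le h:\widetilde M_i<L\}$. For $i\le k$, almost surely
$$
\widetilde M_i<L\iff Y_{i+1}>T_{L-1}. \tag{10}
$$
An index $i\le\tilde n$ has $\widetilde M_i\le L-1<\ell$. Thus $A_j$ holds exactly when $\widetilde M_i\ge i\ell$ for some $i$ with $\tilde n<i\le k$.

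*The shortlist is determined by the pooled scores.* Suppose that Step 2 selects $j$, with values $n$, $\bar s$ and $s$. Since $s\le M_{n+1}$, we have $S_j>C_{(n+1)}$, so $J\le n+1$. Since $s\le L-1$, we have $S_j>T_{L-1}$.

If $J\le n$, then $\widetilde M_n=M_n<L$ by (8). If $J=n+1$, then $Y_{n+1}=S_j>T_{L-1}$, and (10) gives $\widetilde M_n<L$. In both cases, (8) gives $\widetilde M_i=M_i$ for all $i\ge n+1$. It follows that
$$
\tilde n=n,\qquad \bar s=\min\{\widetilde M_{n+1},L-1\},
$$
and that $A_j$ fails, because BH is empty.

Moreover, $S_j>T_s=S_{(s+1)}$. Let $N'$ count the scores among $Y_1,\dots,Y_{n+1}$, other than $Y_J$, that exceed $T_s$. Then $N_s\ge N'$. After averaging over the inspection coin, the Step 2 contribution is thus at most
$$
\sum_{n=1}^h\mathbb I\{\tilde n=n,\ A_j^c\}\,\frac{\mathbb I\{J\le n+1,\ Y_J>T_s\}\,\varphi_z(N')}{s}. \tag{11}
$$
In the $n$th term, $s$ and $z$ are evaluated at $(n,\min\{\widetilde M_{n+1},L-1\})$. Terms with $s=0$ are zero.

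*The highest pooled scores are still i.i.d.* Fix $n$ and condition on $Y_{n+2},\dots,Y_{k+1}$. Then $Y_1,\dots,Y_{n+1}$ are the order statistics of i.i.d. null scores conditioned to exceed $Y_{n+2}$. By (10),
$$
\{\tilde n=n\}=\{Y_{n+1}>T_{L-1}\}\cap\{n=h\text{ or }Y_{n+2}<T_{L-1}\}.
$$
Condition on this event as well. The top $n+1$ scores become order statistics of i.i.d. null scores conditioned to exceed $w=\max\{Y_{n+2},T_{L-1}\}$. The values $\widetilde M_i$ for $i\ge n+1$ are now fixed. Hence so are $s$, $z$ and $\mathbb I\{A_j\}$.

Let $x$ be the probability that a null score exceeds $T_s$, given that it exceeds $w$. The event $J\le n+1$ has probability $(n+1)/(k+1)$. On it, $Y_J$ is a uniformly chosen member of the $n+1$ i.i.d. scores. The fraction in (11) therefore has conditional expectation
$$
\frac{n+1}{k+1}\cdot\frac{x\,\mathbb E\varphi_z(\mathrm{Bin}(n,x))}{s}\le\frac{G_n(z)}{(k+1)s}\le\frac1{(k+1)\ell}=\frac qm .
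$$
Summing over $n$ bounds the expectation of (11) by $(q/m)\mathbb P(A_j^c)$. Adding Lemma 1 and summing over the $m_0$ nulls completes the proof. ∎

### A.3 Proof of Corollary 1

In Algorithm 1, take $h=k$. Use $s=\lceil\kappa_n\ell\rceil$ and $z=1$ if this $s$ is at most $\bar s$, and use $s=z=0$ otherwise. These choices are allowed because $G_n(1)=\kappa_n$. The inspection accepts exactly when $N_s=0$, that is, when $M_1>s$. If BH is empty, then $M_1\le\bar s$, so $M_1>s$ already implies $s\le\bar s$. The algorithm is therefore the stated rule. The second claim follows from $\kappa_n\le1/2$.

If $4\le L\le m$, then $L-1>\lceil\ell/2\rceil$. Take $L-1$ targets that outscore all nulls. With positive probability, every calibration null outscores every test null. On this event BH is empty, while the extension selects targets. ∎

### A.4 Proof of Proposition 1

A clear failure implies that BH is empty, which gives containment. Define
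$$
E=\big\{1+\#\{j'\ne j:S_{j'}>C_{(i+1)}\}<i\ell\text{ for all }i\le k\big\}.
$$
A clear failure implies $E$. Since $C_{(i+1)}\le Y_{i+1}$, we also have $E\subseteq A_j^c$.

If the inspection selects $j$, then $S_j>T_s$ and $N_s=N:=\#\{i:C_i>T_s\}$. Let $x=\mathbb P(S_j>T_s)$. Both $E$ and $N$ are independent of $S_j$. The expected inspection contribution is thus at most $x\,\mathbb E[\varphi_z(N)\mathbb I_E]/s$.

The inequality of Harris (1960) states that two bounded functions of independent real variables, one coordinatewise nondecreasing and the other nonincreasing, have nonpositive covariance. Here $\mathbb I_E$ is nondecreasing in the calibration scores and $\varphi_z(N)$ is nonincreasing. The contribution is therefore at most
$$
\frac{x\,\mathbb E\varphi_z(\mathrm{Bin}(k,x))}{s}\,\mathbb P(E)\le\frac{G_k(z)}{(k+1)s}\,\mathbb P(A_j^c)\le\frac qm\,\mathbb P(A_j^c).
$$
Add Lemma 1 and sum over the nulls. ∎

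## B Proofs for the Optimal Power

### B.1 Properties of the inspection cost

The function $x^{i+1}(1-x)^{n-i}$ is nonincreasing for $x\ge(i+1)/(n+1)$, and $\varphi_z(i)=0$ for $i\ge\lceil z\rceil$. Hence (2) has a maximizer
$$
x\le\lceil z\rceil/(n+1). \tag{12}
$$
In the same way, $G_\infty(z)$ has a maximizer $y\le\lceil z\rceil$.

Since $\varphi_z$ is 1-Lipschitz in $z$, both cost functions are continuous. They are positive for $z>0$. Raising $z$ strictly raises the objective at a maximizer, so they are strictly increasing. Taking $y=z/2$ shows that $G_\infty$ is unbounded.

On $0\le y\le\lceil z\rceil$, the law $\mathrm{Bin}(n,y/(n+1))$ converges to $\mathrm{Poi}(y)$ uniformly in total variation. Thus $G_n\to G_\infty$ pointwise. Monotonicity then gives
$$
z_n(c_n)\to z_\infty(c)\qquad\text{whenever }n\to\infty\text{ and }c_n\to c. \tag{13}
$$

### B.2 Proof of Theorem 2

For $x\in[0,d]$, consider the model with target law $P_1$ and
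$$
P_0^x=xP_1+(1-x)Q,\qquad r_x=\frac{1-d}{1-x}\le1.
$$
The given model is the case $x=a$. For every $x$, the test covariates have law $dP_1+(1-d)Q$.

Give each observation a hidden type, according to whether it was drawn from $P_1$ or from $Q$. Every candidate of type $Q$ is null. Given all types and all observed data, a candidate of type $P_1$ is null with probability
$$
\theta_x=\frac{r_xx}{d}=\frac{(1-d)x}{(1-x)d}.
$$
Each selected candidate is thus null with conditional probability at least $\theta_x$. Validity gives $\theta_x\mathbb P_x(R>0)\le q$.

Let $N\sim\mathrm{Bin}(k,x)$ count the calibration nulls of type $P_1$. Given $N$, the law of the observed data does not depend on $x$. Hence $\mathbb P_x(R>0)=\mathbb E\psi(\mathrm{Bin}(k,x))$ for one function $\psi$ with values in $[0,1]$. It follows that
$$
x\,\mathbb E\big[(1-d)\psi(\mathrm{Bin}(k,x))\big]\le qd\qquad(0\le x\le d). \tag{14}
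$$

Let $x_*$ be a maximizer in the definition of $G_k(z)$ that satisfies (12). By assumption, $x_*\le d<1$. Since $G_k(z)=q(k+1)d$,
$$
x_*\,\mathbb E\varphi_z(\mathrm{Bin}(k,x_*))=qd.
$$
In particular, $x_*\ge qd\ge a$. By (14), the test $(1-d)\psi$ has no larger mean than $\varphi_z$ under $\mathrm{Bin}(k,x_*)$.

The likelihood ratio of $\mathrm{Bin}(k,a)$ to $\mathrm{Bin}(k,x_*)$ is nonincreasing, and $\varphi_z$ is a lower-tail threshold test. The Neyman–Pearson lemma gives
$$
(1-d)\,\mathbb E\psi(\mathrm{Bin}(k,a))\le\mathbb E\varphi_z(\mathrm{Bin}(k,a)).
$$
This proves (5).

For (6), take $a=0$ and $Q=P_0$, so that $d=\pi$. If $q(k+1)\pi\ge\kappa_k$, the bound is trivial. Otherwise $z=q(k+1)\pi/\kappa_k<1$ and $\lceil z\rceil=1\le(k+1)\pi$, so (5) applies. ∎

### B.3 Proof of Theorem 3

The assumptions imply that $(k+1)d\to\infty$ and $\ell\to\infty$. They also give $h\to\infty$, with $h<k$ eventually.

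*(a)* By (13), the tolerance in Theorem 2 tends to $z_\infty(c)$. The conditions of that theorem therefore hold eventually. Since $\mathrm{Bin}(k,a)$ converges to $\mathrm{Poi}(\mu)$ and $d\to0$, the bound (5) tends to $\Psi(c,\mu)$.

*(b)* Let $D$ and $N$ count the candidates and calibration nulls of type $P_1$. The $D$ candidates hold the top test ranks and include every target. Since $md/\ell\to c$ and $1-q\le\pi/d\le1$, both $D/\ell$ and $m_1/\ell$ tend to $c$ in probability.

We now use the minimum-size argument of Mary and Roquain (2022) and Choi (2026). Fix $c'\in(c,1)$. If $D\le c'\ell$, a nonempty BH selection has null fraction at least $1-c'$. Hence
$$
\mathbb P(\text{BH is nonempty})\le\frac q{1-c'}+\mathbb P(D>c'\ell)\to0.
$$

*(c)* The algorithm is valid by Theorem 1, so by (a) only a lower bound is needed. Put $\Delta=\lceil q^{1/3}\ell\rceil=o(\ell)$.

The count $N$ converges in law to $\mathrm{Poi}(\mu)$, so $\mathbb P(N\le h)\to1$. Condition on the types, with $N\le h$. Then $C_{(h+1)}$ is the $(h+1-N)$th largest calibration score of type $Q$. Thus $M_{h+1}=D+W$, where $W$ counts the candidates of type $Q$ above that score. Each does so with probability
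$$
\frac{h+1-N}{k+1-N}\le\frac{h+1}{k+1}.
$$
Hence $\mathbb EW\le(h+1)q\ell$, and Markov's inequality gives $\mathbb P(W\ge\Delta)\le(h+1)q^{2/3}\to0$. With probability tending to one,
$$
D\le M_{h+1}\le D+\Delta-1. \tag{15}
$$

Suppose first that $c<1$. With probability tending to one, BH is empty, (15) holds, and $M_{h+1}<L$. Then $n=h$ and $\bar s=M_{h+1}$, so
$$
D-\Delta\le s\le D-1. \tag{16}
$$
The upper bound shows that $S_{(s+1)}$ has type $P_1$, which gives $N_s\le N$. The lower bound shows that the shortlist omits at most $\Delta$ targets, a vanishing fraction. Also $s/\ell\to c$ in probability, so $z\to z_\infty(c)$ in probability by (13). The shortlist is accepted with probability at least $\varphi_z(N)$. Bounded convergence gives $\liminf\mathrm{Power}\ge\Psi(c,\mu)$.

It remains to treat $\mu=0$ and $c\ge1$, where $\Psi=1$. With probability tending to one, $N=0$ and hence $M_1\ge D$. If BH is nonempty, it then contains every target. If it is empty, then $D\le M_1\le\bar s\le M_{h+1}$, so (15) again gives (16) and $N_s=0$. With probability tending to one, $(D-\Delta)/\ell>1/2\ge\kappa_n$. Then $z\ge1$ and the shortlist is accepted. ∎

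## C Calculations for Example 1

*Necessary sizes.* When $q(k+1)\pi<1$, Choi (2026, Section 4.2) bounds the limiting power of BH by $qr/[1-q(k+1)\pi]$. This is below $0.98$ unless $k\ge898$. By (6), every valid procedure has power below $0.98$ at $k=355$. The same holds for smaller $k$, since extra calibration nulls can be ignored.

*Sufficient size.* Let $k=368$. Then $\kappa_k=0.36837\ldots$ and $s/m\to\kappa_k/36.9=0.009983\ldots<\pi$. With probability tending to one, the top $s+1$ candidates are targets. A clear failure then leads to selecting more than 99.8% of the targets.

Let $U_1<\dots<U_k$ be the null upper-tail probabilities of the calibration scores, and put $U_{k+1}=1$. These are uniform order statistics, and $M_i/m\to\pi+rU_i$. Set $x_i=(i/36.9-\pi)/r$. The limiting probability that (3) fails is at most
$$
\sum_{i:\,x_i\le1}\mathbb P\{\mathrm{Bin}(368,x_i)\le i\}.
$$
Here $x_1=0.017273\ldots$, so the first term is $(1-x_1)^{367}(1+367x_1)<0.0123$. For $i\ge2$, we have $368x_i\ge8i$. The Chernoff bound makes the $i$th term at most $(8e^{-7})^i$, and these terms sum to less than $6\times10^{-5}$. The limiting power therefore exceeds $0.998\times0.9876>0.985$.

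For BH, replace $\le i$ by $\le i-1$ in the sum. Its limiting probability of any selection is at most $(1-x_1)^{368}+6\times10^{-5}<0.002$.

## D Proofs for Retries

### D.1 Proof of Theorem 4

A clear failure has an empty BH selection, which gives containment. Fix a null $j$ and write $\omega$ for the full data. Let $A_{j,t}$ be the event (1) for attempt $t$, and let $\ell_t=m/[q(k_t+1)]$. Let $F_t$ be the contribution of $j$ if the rule stops at attempt $t$, and zero otherwise.

For $v\in I_t$, let $\omega^v$ be the data with candidate $j$ and calibration null $v$ interchanged, and put $\omega^0=\omega$. Each $\omega^v$ has the same law as $\omega$.

We claim that a clear failure of any attempt $t'$ in $\omega^v$ implies $\omega\notin A_{j,t'}$. Whether or not $v\in I_{t'}$, the calibration scores of attempt $t'$ in $\omega^v$ are its pooled scores in $\omega$ with one element removed. Hence $C_{(i+1)}(\omega^v)\le Y_{i+1}(\omega)$ for that attempt. The other test scores are unchanged, so
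$$
\widetilde M_i(\omega)\le M_{i+1}(\omega^v)+1<i\ell_{t'}\qquad\text{for all }i\le k_{t'}.
$$
This proves the claim. Thus $F_t(\omega^v)>0$ requires $\omega\notin A_{j,t'}$ for every $t'<t$.

For attempt $t$ itself, the pooled scores are the same in every $\omega^v$. Hence $A_{j,t}$ and $i_*$ do not change. As $v$ ranges over $I_t\cup\{0\}$, the rank $J$ takes each value once. The pointwise bound (9) now gives
$$
\sum_{v\in I_t\cup\{0\}}F_t(\omega^v)\le\frac{\mathbb I\{\omega\in B_t\}}{\ell_t},\qquad B_t=A_{j,t}\setminus\bigcup_{t'<t}A_{j,t'}.
$$
Taking expectations yields $\mathbb EF_t\le(q/m)\mathbb P(B_t)$. The events $B_t$ are disjoint, so $\sum_t\mathbb EF_t\le q/m$. Sum over the nulls. ∎

### D.2 Proof of Corollary 2

Fix $t<t_*$. With a perfect score, $M_i=m_1+W_i$, where $W_i$ counts the test nulls above $C_{(i)}$. The numbers of test nulls in the $k_t+1$ calibration gaps are exchangeable. Hence $W_i/i$ is a nonnegative reverse martingale, with mean at most $m/(k_t+1)=q\ell_t$. By Doob's maximal inequality, $\xi=\max_iW_i/(i\ell_t)$ tends to zero in probability. For all $i\le k_t$,
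$$
\frac{M_{i+1}+1}{i\ell_t}\le\frac{m_1+1}{\ell_t}+2\xi.
$$
The right side tends to $c_t<1$ in probability. Attempt $t$ therefore fails clearly with probability tending to one.

At attempt $t_*$, we have $M_1\ge m_1\ge\ell_{t_*}$ with probability tending to one. BH is then nonempty and contains the top $M_1$ candidates, which include every target. ∎
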